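# Programmatic policies with rewards: the case of weighted gridworlds

Claude

*Autonomous unpublished manuscript*

Shabadi introduced programmatic policies for planar gridworlds with $k$ convex regions and showed that, in their continuous relaxation, the target can be reached by a program storing $O(k^4)$ segments. We ask what happens to such programs when actions have costs and the policy must be optimal. Finite memory is then no longer enough: with 18 regions, optimal programs can need a number of instructions exponential in the bit length of the gridworld. A single numerical register removes the obstacle, and $O(k)$ instructions then suffice for all costs. Finding these programs is hard, since computing the optimal cost, or an optimal first move, is #P-hard. The same construction shows that the shortest path problem in planar anisotropic regions is #P-hard.

Additional Key Words and Phrases: Programmatic reinforcement learning, Gridworld, Weighted region problem, Counting complexity

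## 1 INTRODUCTION

Programmatic reinforcement learning seeks policies that are short enough to be read and verified. Shabadi [10] proposed to derive them from a program describing the environment, written for instance in the PRISM syntax [7], and to bound the size of one program in terms of the other. For continuous planar gridworlds with $k$ regions, the policies of [10] are sequences of subgoals that store $O(k^4)$ segments, however long the path is. Shabadi, Fijalkow and Matricon [11] give the same bound for policies that minimize the number of moves between edges of regions.

These environments have no rewards, although PRISM attaches a reward to a guard and an action just as it attaches a transition. We ask whether optimal policies remain succinct when each action has a cost that depends on the region. With costs, the best way to cross a region can depend on how much the path will turn in the future, and this quantity can take many values at nearby points of an edge.

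Costs also connect gridworlds with geometric shortest paths. In the weighted region problem, each polygon carries a multiple of the Euclidean norm. Mitchell and Papadimitriou [8] solve it to relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, and the known obstacles to an exact solution are algebraic [3, 4]. In the *anisotropic* version, each polygon has its own convex distance function. Cheng, Na, Vigneron and Wang [2] approximate it in time polynomial in the number of vertices, $1/\varepsilon$ and the ratio between the extreme speeds. Hardness is known in three dimensions, among obstacles [1] and in flows [9]. To our knowledge, even NP-hardness was not known for anisotropic regions in the plane.

## 2 COSTS IN A 2D DETERMINISTIC GRIDWORLD

We work in the continuous relaxation CLINGRID of [10]. A square is tiled by convex polygonal regions, each of which enables some of the actions `LEFT`, `RIGHT`, `UP` and `DOWN`. A move is a straight segment inside one region whose direction is a nonnegative combination of enabled actions.

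In a *weighted* gridworld, each enabled action has a positive cost per unit of length in each region. A move costs as much as a staircase with the same endpoints. Our objective is a short program that leads from the entry to the target at the least total cost. As in [10, Theorem B.12], storing a number counts as one unit of size. Appendix A gives the formal definitions.

## 3 CONTRIBUTIONS

**Lower bound for finite memory.** A *finite-memory program* has finitely many modes. It tests whether the agent lies on given segments, and then moves by an affine rule or changes mode. This class contains the subgoal programs of [10, 11]. It also allows arbitrary real constants and returns to earlier modes.

**Theorem 3.1.** *For every $n\ge3$ there is a weighted gridworld with 18 regions, with integer coordinates and costs bounded by $n^{O(1)}$, in which an optimal path exists and every finite-memory program producing one has at least $\sqrt n/12$ instructions. Outside a single region, every enabled action costs 1.*

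Thus no function of $k$ bounds the size of optimal subgoal programs. The gridworld is described by $O(\log n)$ bits, so the gap is exponential. The proof is in Appendix C.3.

**Register-based programmatic policies.** We next give the program one real register, which holds the marginal cost of displacing the agent along its current edge. A fixed local rule uses the register to choose an action and then updates it. A *register program* is a sequence of explicit moves and of loops that repeat this rule until a subgoal is reached.

**Theorem 3.2.** *For every winning path in a weighted gridworld with $k$ regions, there is a register program with at most $22k+33$ instructions whose path is winning, costs no more, and has no more moves.*

In particular, whenever an optimal path exists, one is produced by $O(k)$ instructions. For a path of $p$ moves and rational data of $B$ bits per number, the program takes $O(kpB)$ bits. For comparison, the bound of [10], without costs and with $B=O(\log D)$, is $O(k^4pD\log D)$. The proof is in Appendix B.

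**Hardness of synthesis.** These short programs cannot be found efficiently unless $\mathrm{FP}=\#\mathrm P$.

**Theorem 3.3.** *The following problems are #P-hard under polynomial-time Turing reductions, even when an optimal path exists and all edges are horizontal, vertical or of slope $\pm1$.*

1. *Compute the optimal cost in a weighted gridworld. This remains hard when all actions are enabled everywhere and each region $R$ carries a norm $\alpha_R|v_x|+\beta_R|v_y|$, with positive integers $\alpha_R,\beta_R$ written in binary.*
2. *Compute the direction of the first move of an optimal path in a weighted gridworld.*

The restricted problem in item 1 is a special case of the anisotropic problem of [2]. In our instances its answer is an integer with polynomially many bits. Hence, unless $\mathrm{FP}=\#\mathrm P$, the running time of [8], polynomial in the input length and $\log(1/\varepsilon)$, cannot be achieved for anisotropic regions. The proof is in Appendix C.4.

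**Earlier ideas used.** The register rule is Snell's law, the classical optimality condition underlying [8], written for our costs. Our contribution to it is the proof that ties and moves along edges force only $O(k)$ interruptions. Both lower bounds lay a corridor along a rainbow meander [6], and the second uses the binary odometer and the reflected Gray code. Canny and Reif [1] encode assignments by exponentially many competing paths. Here a single path visits all the assignments in turn, which is why its cost counts them.

**Future work.** Our lower bounds concern exact or high-precision optimality and use large costs. We leave open whether finite-memory programs of size polynomial in $k$ suffice when all costs equal 1, or when a fixed relative error is allowed.

## A WEIGHTED GRIDWORLDS AND THEIR PROGRAMS

We identify the four actions with the unit vectors along the axes.

*Definition A.1 (Weighted gridworld).* A weighted gridworld consists of:

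1. a square tiled by $k$ closed convex polygons with disjoint interiors, called *regions*;
2. a cost $c(R,a)\in(0,\infty]$ for each region $R$ and action $a$, where $a$ is *enabled* in $R$ if this cost is finite;
3. an entry point $e$ and a target region $T$.

With the convention $\infty\cdot0=0$, put
$$\gamma_R(v)=\sum_a c(R,a)\max(v\cdot a,0).$$
A *path* is a sequence of points $z_0,\dots,z_p$ and regions $R_1,\dots,R_p$ such that $z_{i-1},z_i\in R_i$ and each *move* $v_i=z_i-z_{i-1}$ has finite cost $\gamma_{R_i}(v_i)$. Its cost is the sum of the costs of its moves. It is *winning* if $z_0=e$ and $z_p\in T$, and *optimal* if it has the least cost among winning paths.

The *vertices* are the corners of the regions. They cut the boundaries of the regions into *edges*. Every vertex other than the corners of the square has degree at least three, so Euler's formula gives at most $2k+2$ vertices. We fix a direction vector $\tau_E$ for each edge $E$.

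*Definition A.2 (Finite-memory program).* A finite-memory program consists of an initial mode and a list of instructions of the two forms

```
IN MODE m, IF z IN I: SWITCH TO m'
IN MODE m, IF z IN I: MOVE TO f(z), SWITCH TO m'
```

Here $z$ is the current position, $I$ is an interval of a side of a region, and $f$ is an affine map. At each step the first applicable instruction is executed. Each executed move must be nonzero and valid in a single region.

In a subgoal program [10, 11], the points of an edge from which a given target segment is reachable form an interval. On that interval, the preferred reachable point is a piecewise affine function of the position with a bounded number of pieces. Taking the blocks as modes therefore gives a finite-memory program. For fixed $k$, this increases the size by at most a constant factor.

*Definition A.3 (Register program).* A register program is a sequence of instructions of the two forms

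```
GOTO z IN R
λ := λ0; REFRACT UNTIL z, PREFERENCE: CW | CCW
```

The first makes one move. The second initializes the register $\lambda$ and repeats the following step until the agent is at the point $z$.

The agent is in the relative interior of an edge $E$. Let $R$ be the region across $E$ from the previous move, and let $\nu$ be a normal to $E$ pointing into $R$.

1. For each enabled action $a$ with $a\cdot\nu>0$, let $g^a$ be the vector determined by $g^a\cdot\tau_E=\lambda$ and $g^a\cdot a=c(R,a)$.
2. Choose the action with the least $g^a\cdot\nu$. If two actions tie, they are perpendicular. Take the clockwise or the counterclockwise one according to the preference.
3. Follow the chosen action $a$ as far as $R$ allows, reaching an edge $E'$, and set $\lambda:=g^a\cdot\tau_{E'}$.

## B REGISTER-BASED POLICIES

### B.1 Decomposing a path

Fix a winning path with $p$ moves. Among winning paths with at most $p$ moves the least cost is attained, because each of the finitely many sequences of regions gives a linear program.

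*Definition B.1 (Tidy path).* A winning path with at most $p$ moves is *tidy* if it has the least cost, subject to this the fewest moves, and subject to both the most intermediate points at vertices.

The points of a tidy path are distinct, since a cycle could be removed. Consecutive moves lie in different regions, since regions are convex and $\gamma_R$ is subadditive.

Call a point of the path an *anchor* if it is the first point, the last point or a vertex. There are at most $2k+4$ anchors. Every other point $z_i$ lies in the relative interior of an edge $E_i$ separating $R_i$ from $R_{i+1}$.

Call a move a *slide* if it is parallel to the edge of one of its non-anchor endpoints. A slide runs along a side of its convex region. So if both endpoints are non-anchors, it is parallel to both of their edges.

**Lemma B.2.** *A tidy path has at most one slide between two consecutive anchors.*

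*Proof.* Otherwise, let $i<j$ be two successive slides with no anchor among $z_i,\dots,z_{j-1}$. The moves between them are transversal to the edges at both their ends. Displace $z_i$ by $t\tau_{E_i}$, and move $z_{i+1},\dots,z_{j-1}$ along their edges so that these intermediate moves keep their directions. The two slides keep their directions too.

Consider the largest open interval around $t=0$ on which no displaced point reaches a vertex and no move vanishes. It is bounded. On it the cost is an affine function of $t$ with a minimum at $0$, hence constant. At an end of the interval we obtain a path of the same cost that has a zero move or an additional point at a vertex. Both contradict tidiness. □

Cut the path at its anchors and at both ends of each slide. This gives at most $2k+3$ slides and at most $2(2k+3)$ other pieces, which we call *stretches*. At each intermediate point of a stretch, the path crosses an edge transversally.

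### B.2 Refraction along a stretch

**Lemma B.3.** *Each stretch can be replaced by one with the same endpoints that is produced by at most five instructions. The path remains tidy.*

*Proof.* Write the stretch as $z_0,\dots,z_r$, with intermediate edges $E_1,\dots,E_{r-1}$.

*Multipliers.* Fix $z_0$ and $z_r$, and let each intermediate $z_i$ range over the line of $E_i$. Consider the linear program that minimizes $\sum_{i,a}c(R_i,a)u_{i,a}$ subject to
$$u_{i,a}\ge0,\qquad \sum_a u_{i,a}\,a=z_i-z_{i-1},$$
where $a$ ranges over the actions enabled in $R_i$. Our points are interior to their edges, so the stretch is a local optimum and hence a global one. Duality gives vectors $g_1,\dots,g_r$ with
$$g_i\cdot a\le c(R_i,a),\qquad g_i\cdot v_i=\gamma_{R_i}(v_i),\qquad (g_{i+1}-g_i)\cdot\tau_{E_i}=0. \tag{1}$$

Call $a$ *tight* at $i$ if $g_i\cdot a=c(R_i,a)$. Let $C_i$ be the cone of vectors $v$ such that every action with $v\cdot a>0$ is tight at $i$. Then $\gamma_{R_i}(v)\ge g_i\cdot v$, with equality exactly on $C_i$. By (1), the sum $\sum_i g_i\cdot v_i$ does not depend on the positions of the intermediate points. A choice of points $z_i\in E_i$ therefore has least cost if and only if $v_i\in C_i$ for all $i$.

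*Ties.* Orient each $E_i$ towards the right-hand side of the crossing. Among the choices of least cost, take one that maximizes the sum of the coordinates along these oriented edges. The resulting path is tidy, so none of the chosen points is a vertex. The crossings are still transversal: the endpoints of the stretch are fixed, and the collinearity of two edges does not depend on the points chosen on them.

We claim that there are no indices $i<j$ such that $v_i$ can be turned slightly clockwise within $C_i$ and $v_j$ slightly counterclockwise within $C_j$. Suppose there are. Turn $v_i$ slightly clockwise, keep the directions of $v_{i+1},\dots,v_{j-1}$, and keep $z_j$ fixed. Each of $z_i,\dots,z_{j-1}$ moves to the right along its edge, and $v_j$ turns slightly counterclockwise. All moves stay in their cones, contradicting maximality.

Let $\ell$ be the first index at which the move can be turned slightly clockwise within its cone, or $\ell=r$ if there is none. A move of $C_i$ that is not parallel to an axis can be turned both ways. Hence every move with $i\ne\ell$ follows a single tight action $a_i$. For $i<\ell$, the action clockwise from $a_i$ is not tight. For $i>\ell$, the action counterclockwise from $a_i$ is not tight.

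*Execution.* Let $1<i<r$ with $i\ne\ell$, and suppose that the agent arrives at $z_{i-1}$ with $\lambda=g_i\cdot\tau_{E_{i-1}}$. For each candidate $a$ in Definition A.3, the vector $g^a-g_i$ is parallel to $\nu$, and $(g^a-g_i)\cdot a\ge0$. Thus $g^a\cdot\nu\ge g_i\cdot\nu$, with equality exactly when $a$ is tight.

The action $a_i$ is a tight candidate. It is therefore selected under the preference `CW` if $i<\ell$, and under `CCW` if $i>\ell$. The agent reaches $z_i$, and the register becomes $g_i\cdot\tau_{E_i}=g_{i+1}\cdot\tau_{E_i}$, as the next step requires.

We use `GOTO` for moves $1$, $\ell$ and $r$, one loop for $1<i<\ell$, and one loop for $\ell<i<r$. Empty loops and repeated instructions are omitted. The points of the path are distinct, so neither loop stops early. □

### B.3 Size of the program

*Proof of Theorem 3.2.* Take a tidy path, apply Lemma B.3 to each stretch, and use one `GOTO` for each slide. The total is at most $(2\cdot5+1)(2k+3)=22k+33$ instructions. □

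*Remark 1 (Bit size).* Suppose that the vertices, the entry and the finite costs are rationals of $B$ bits, and take $\tau_E$ to be the difference of the endpoints of $E$. In the final path, fix the regions, the edge or vertex containing each intermediate point, and the actions that each move uses.

Minimizing the cost is then a linear program with $O(p)$ variables, whose constraints each have $O(1)$ nonzero entries of $O(B)$ bits. By Cramer's rule and Hadamard's inequality, a basic optimum has coordinates of $O(pB)$ bits. This optimum is again tidy. The same register values produce it, because the rule depends only on the regions and edges visited.

The initial register values that give the required actions in a loop form a nonempty interval. Its endpoints are obtained by composing at most $p$ affine maps with $O(B)$-bit coefficients and solving a linear equation. So it contains a rational of $O(pB)$ bits, and the whole program takes $O(kpB)$ bits.

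## C LOWER BOUNDS

### C.1 Rainbow gridworlds

*Definition C.1 (Route).* Take $L$ *lanes* numbered $0,\dots,L-1$. A *rainbow* is an interval $\{\alpha,\dots,\beta-1\}$ of an even number of lanes, with a positive integer weight. It joins lane $j$ to lane $\alpha+\beta-1-j$. We take one *left* rainbow containing all the lanes, and a partition of the lanes into *bottom* rainbows.

A *route* is a sequence of distinct lanes $j_1,\dots,j_P$, with $P\ge2$ even, in which $j_s$ is joined to $j_{s+1}$ by the left rainbow for odd $s$ and by a bottom rainbow for even $s$.

We turn a route into a gridworld. Put $W=4P+4$, $A=LW$ and $Q=[0,A]^2$. Within $Q$, lane $j$ is the set $jW<\max(x,y)<(j+1)W$. A *vertical corridor* is a region enabling only `UP` and `DOWN`, and a *horizontal corridor* enables only `LEFT` and `RIGHT`. The regions are as follows.

1. The *mud* is the part of $Q$ with $|x-y|\le1$. It enables all four actions at a cost $M$ fixed below.
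2. The triangle of $Q$ above the mud is a horizontal corridor of cost 1.
3. The triangle of $Q$ below the mud is cut along the borders of lanes $j_1$ and $j_P$. The part in lane $j_P$ is the target. The part in lane $j_1$, called the *porch*, enables no action. The other parts are vertical corridors of cost 1.
4. For a bottom rainbow $\{\alpha,\dots,\beta-1\}$ of weight $w$, put $o=(\alpha+\beta)W/2$ and $\rho=(\beta-\alpha)W/2$. Cut the rectangle $[o-\rho,o+\rho]\times[-\rho,0]$ into three triangles by joining $(o,0)$ to its lower corners. The side triangles are vertical corridors and the middle one is a horizontal corridor, all of cost $w$.
5. The left rainbow is built in the same way and reflected in the line $y=x$.
6. The rest of $[-A/2,A]^2$ is covered by rectangles enabling no action: one in the lower left corner and one under each bottom rainbow that leaves a gap.

The entry is $(x_*,x_*-1)$, where $x_*=(j_1+\tfrac12)W$. In the *unrestricted version* of the gridworld, every disabled action is enabled at cost $M$.

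Following the route, the agent makes $P$ *crossings* of the mud, with crossing $s$ in lane $j_s$. Between crossings $s$ and $s+1$ it makes *excursion* $s$, a U-turn through a rainbow. Let $\bar w_s$ be the weight of that rainbow. Put $\sigma_s=1$ if the turn is counterclockwise and $\sigma_s=-1$ otherwise. A bottom excursion is counterclockwise when it increases the lane number, and a left excursion when it decreases it. The *remaining turn* at crossing $s$ is
$$\mu_s=\sum_{r=s}^{P-1}\sigma_r\bar w_r .$$

*Example C.2.* Take four lanes, a left rainbow of weight $w_0$, and bottom rainbows $\{0,1\}$ and $\{2,3\}$, the first of weight $w_1$. The route $3,0,1,2$ is drawn below, with stars marking the mud. Its remaining turns are $w_1$, $w_1-w_0$, $-w_0$ and $0$.

```
+-------------------*    crossing 1 (entry)
|   +-----------*        crossing 4 (target)
|   +-------*            crossing 3
+-------*   |            crossing 2
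        +---+
```

The *offset* $\xi$ measures displacement from the middle of the lane towards the right of the direction of travel. In lane $j_s$ of $Q$ it is
$$\xi=(-1)^{s-1}\bigl(\max(x,y)-(j_s+\tfrac12)W\bigr),$$
and it is extended to the rainbows so as to be constant along the corridors. Three facts follow from the construction.

- The offset changes at rate at most 1 under any action, and only under actions of cost $M$.
- Each crossing has two forward actions: `UP` and `LEFT` for odd $s$, and `DOWN` and `RIGHT` for even $s$. Either one crosses the mud in length 2. The first changes $\xi$ by $+1$ and the second by $-1$.
- A bottom excursion starting in column $x$ costs $(x-1)+4w|x-o|+(2o-x-1)$, and left excursions are symmetric. Hence excursion $s$ at offset $\xi$ costs
$$\kappa_s+4\sigma_s\bar w_s\xi, \tag{2}$$
where $\kappa_s\ge2W\bar w_s$ is its cost at offset zero.

Finally, set
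$$K=\sum_s\kappa_s,\qquad M=K+1,\qquad C=2PM+K.$$
Thus $C$ is the cost of following the middle of the lane.

### C.2 Optimal paths

**Lemma C.3.** *In a rainbow gridworld, and in its unrestricted version, the optimal cost is attained and equals*
$$C-4\sum_{s=1}^P|\mu_s|.$$
*Every optimal path follows the route using only forward actions. When $\mu_s\ne0$, it makes crossing $s$ with the single action that changes the offset by $-\operatorname{sign}\mu_s$.*

*Proof.* Suppose that crossing $s$ changes the offset by $d_s\in\{-1,1\}$. By (2), the total cost is
$$C+4\sum_r\sigma_r\bar w_r(d_1+\dots+d_r)=C+4\sum_s d_s\mu_s.$$
The offset never exceeds $P$ in absolute value, so this path stays in its lane and is valid in both versions. Choosing $d_s\mu_s=-|\mu_s|$ attains the stated cost. It remains to prove the other claims for the unrestricted version.

Let the *track* consist of the points with $|\xi|<W/2-1$ in the lanes of the crossings and excursions and in the porch, excluding the bottom side of the porch. To leave the track before reaching the target, a path must change its offset by $W/2-1$ or descend the whole porch. At offset $\xi$ the porch has height at least $W/2-1-|\xi|$. In either case the path travels a length of at least $W/2-1=2P+1$ at cost $M$, and so pays more than $C$. We may therefore consider only paths in the track.

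We construct a potential $V$ on the track. Define
$$V_P^{\rm out}=0,\qquad V_s^{\rm in}=V_s^{\rm out}+2M-4|\mu_s|,\qquad V_s^{\rm out}=\kappa_s+V_{s+1}^{\rm in}\quad(s<P).$$
On the side of the mud where crossing $s$ begins, put $V=V_s^{\rm in}+4\mu_s\xi$. On the side where it ends, put $V=V_s^{\rm out}+4\mu_s\xi$. These sides are parallel and the two slopes agree, so $V$ extends affinely between them.

In an excursion, let $V$ be the cost of going forward to the mud plus the value of $V$ on arrival. This agrees with the value at the start of the excursion, by (2) and the identity $\mu_s=\sigma_s\bar w_s+\mu_{s+1}$. In the porch, extend $V$ so that it is constant on vertical lines. Then $V$ is continuous, and affine on each connected piece of the track within a region. It vanishes where the track meets the target, and $V(e)=C-4\sum_s|\mu_s|$.

We check that no action decreases $V$ faster than it incurs cost. Put $\Omega=\sum_s\bar w_s$. Then $|\mu_s|\le\Omega$ and $M>2W\Omega\ge24\Omega$.

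- In a corridor, the forward action decreases $V$ at a rate equal to its cost, and the backward action increases $V$.
- Under a sideways action in a corridor, each of the at most five remaining segments of the excursion changes length at rate at most 2. Thus $V$ changes at rate at most $10\bar w_s+4|\mu_{s+1}|<M$.
- In the porch, $V$ changes at rate at most $4|\mu_1|<M$.
- In the mud, the forward action with offset change $d$ decreases $V$ at rate $M-2(|\mu_s|+d\mu_s)\in(0,M]$. This equals $M$ exactly when $d\mu_s=-|\mu_s|$. The two backward actions increase $V$.

Summing over the horizontal and vertical components of its moves shows that a winning path costs at least $V(e)$. Equality requires every action used to decrease $V$ at exactly its cost, which gives the remaining claims. □

### C.3 Finite memory

*Proof of Theorem 3.1.* Put $h=n+1$, $b=2n+2$, $q=2h+1$ and $N=bq-1$. Take $L=2N$ lanes and two bottom rainbows, the second consisting of the last $2b$ lanes. All weights are 1, and the route starts in lane $2N-1$.

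*The route.* The first excursion leads to lane 0. A bottom excursion followed by a left one takes lane $2u$ to lane $2((u+b)\bmod N)$. Since $bq=N+1$, the even crossings use the lanes
$$2(j+ib),\qquad j=0,1,2,\dots,\quad 0\le i\le2h,$$
in lexicographic order of $(j,i)$. We end the route at $(j,i)=(n,0)$. These even lanes are distinct. The odd crossings use their images under the left rainbow, which are distinct odd lanes.

The gridworld has 18 regions: the mud, one above it, four below it, nine in rainbows and three in the background. Its coordinates are $O(n^4)$, and $M=O(n^6)$.

*The remaining turns.* Let $j\le n-1$. The bottom excursion leaving $(j,i)$ is:

- counterclockwise for $i<h$, because $j+ib\le hb-1$ puts its lane in the lower half of the first rainbow;
- clockwise for $h\le i<2h$, because its lane is in the upper half of that rainbow;
- counterclockwise for $i=2h$, because $j\le(b-3)/2$ puts its lane in the lower half of the second rainbow.

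For $j\le n$, the left excursion arriving at $(j,i)$ is counterclockwise exactly when $j+ib\le(N-1)/2=hb+n$, that is, when $i\le h$.

The signs $\sigma_s$ therefore sum to 2 between $(j,0)$ and $(j+1,0)$. For $i<h$, they also sum to 2 between $(j,i)$ and $(j,i+1)$. Consequently the remaining turn at $(j,i)$ is
$$\mu=2(n-j-i)\qquad(0\le j\le n-1,\ 0\le i\le n). \tag{3}$$

*What a program can observe.* Suppose that a program with $Z$ instructions produces an optimal path. For $(j,i)$ as in (3), let *round* $(j,i)$ run from the start of that crossing up to the start of the next even crossing. By Lemma C.3, the agent stops at exactly twelve points in the round: two for each crossing and four in each rainbow.

The $r$-th stop lies on a line that depends only on $r$. With $u=j+ib$, its lane is $2u$, $2(N-b)-1-2u$ or $2u+2b$, again according to $r$. Since $0\le j<b$, the stop lies in a half-open window of that line, $2b$ lanes wide, that depends only on $r$ and $i$. For fixed $r$ these windows are disjoint, and successive ones are adjacent.

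Each interval tested by the program meets each of the twelve lines in a convex set, which has at most two endpoints. Call $i\in\{0,\dots,n\}$ *bad* if one of its windows contains such an endpoint, and *good* otherwise. At most $24Z$ indices are bad. Throughout a run of consecutive good indices, every test has a constant outcome at each of the twelve stops. Hence the mode at the start of a round determines both the mode at the start of the next round and the instruction that makes the first crossing.

*Pumping.* Suppose that $i_0,\dots,i_1$ are good and $i_1-i_0\ge4Z$. Take $j=n+1-i_1$, which lies in $\{1,\dots,n-1\}$. At most $Z$ modes have an instruction. The initial modes of the rounds $(j,i)$ in this run are therefore periodic from $i_0+Z$ on, with some period $\pi\le Z$. Thus one instruction, with affine map $f$, makes the first crossing for each of $i=i_1-3\pi$, $i_1-2\pi$ and $i_1$.

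By (3), the remaining turn is positive at the first two of these crossings and negative at the third. By Lemma C.3, the displacement $f(z)-z$ equals $(2,0)$ at two distinct points of the upper side of the mud, and $(0,-2)$ at a third. This is impossible for an affine map.

Every run of good indices therefore has length at most $4Z$, so
$$n+1\le24Z+(24Z+1)\,4Z\le124Z^2 .$$
Hence $Z\ge\sqrt n/12$. □

### C.4 Counting with one path

We reduce from #KNAPSACK: given positive integers $w_0,\dots,w_{m-2}$ and $\theta$ in binary, with $m\ge2$, count the sets $G\subseteq\{0,\dots,m-2\}$ such that $w(G):=\sum_{i\in G}w_i\le\theta$. This problem is #P-hard (see [5]).

Put $w_{m-1}=\theta$ and $L=2^m$. Write lane numbers as words $b_1\cdots b_m$, most significant bit first. The left rainbow has number 0 and weight $w_0$. For $1\le i\le m-1$, bottom rainbow $i$ consists of the lanes with prefix $1^{i-1}0$ and has weight $w_i$. The last two lanes form one more bottom rainbow, of weight 1. The route starts in lane $1^m$ and ends in lane $1^{m-1}0$. Example C.2 is the case $m=2$.

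**Lemma C.4.** *This route has $P=2^m$ crossings, and*
$$\sum_{s=1}^P|\mu_s|=\sum_{G\subseteq\{0,\dots,m-2\}}\bigl(|\theta-w(G)|+w(G)\bigr).$$

*Proof.* The left rainbow complements all bits, and bottom rainbow $i$ complements the bits after position $i$. So the first excursion leads to $0^m$, and a bottom excursion followed by a left one maps $1^{i-1}0u$ to $0^{i-1}1u$. This adds 1 to the reversed number $t=\sum_i b_i2^{i-1}$.

Crossing $2t+2$ thus uses the lane with reversed number $t$, and the target is reached at $t=2^{m-1}-1$. The even crossings use each even lane once, and the odd crossings use their complements. Hence $P=2^m$, and excursion $s$ uses the rainbow whose number is the exponent of 2 in $s$.

The left excursion arriving at $t$ is counterclockwise exactly when $b_1=0$. An excursion leaving $t$ through bottom rainbow $i$ is counterclockwise exactly when $b_{i+1}=0$, and successive uses of this rainbow differ by $2^i$ in $t$. So each rainbow is used alternately counterclockwise and clockwise, starting counterclockwise.

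It follows that $\sum_{r<s}\sigma_r\bar w_r=w(G_s)$, where $G_s$ is the set of rainbows used an odd number of times before crossing $s$. The sequence $G_1,\dots,G_P$ is the reflected Gray code. It lists each subset of $\{0,\dots,m-1\}$ once and ends at $\{m-1\}$. Therefore $\mu_s=\theta-w(G_s)$. Separating the sets according to whether they contain $m-1$ gives the formula. □

*Proof of Theorem 3.3.* The gridworld has $O(m)$ regions. The route uses each pair of joined lanes in rainbows $0,\dots,m-1$ exactly once. A rainbow with $2h$ lanes, centre $o$ and weight $w$ thus contributes $h(2o-2)+2wWh^2$ to $K$. Hence $K$, $M$, $C$ and the whole gridworld can be computed in polynomial time. All edges have the stated slopes, and the unrestricted version carries norms of the stated form.

*The optimal cost.* By Lemmas C.3 and C.4, the optimal cost $\mathrm{OPT}$ of either version determines
$$F(\theta)=\sum_{G\subseteq\{0,\dots,m-2\}}\bigl(|\theta-w(G)|+w(G)\bigr).$$
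Since the weights are integers,
$$F(\theta+1)-F(\theta)=2\,\#\{G:w(G)\le\theta\}-2^{m-1}.$$
Two optimal costs therefore give the number of knapsack solutions. This proves item 1.

*The first move.* Use the version with disabled actions. The integer $\mathrm{OPT}$ satisfies $2W<2M\le\mathrm{OPT}\le C$. Given $t\in\mathbb Z+\tfrac12$ with $2W<t<C$, enable `DOWN` in the porch at cost
$$c'=\frac{t-2W}{x_*-1}.$$
The agent can now descend the porch, pass through the rainbow on the last two lanes, and enter the target from below, at total cost $t$. Since $x_*-1\ge3W$ and $C<MW/2$, we have $c'<M/6$, and hence $c'+4<M$.

Consider a winning path of cost at most $C$ that moves in the porch, and let $\xi$ be its offset when it first does so. It has already paid at least $M|\xi|$. Its only way onward is down the porch and through that rainbow, which costs at least $t+(c'+4)\xi$. The total is at least $t$, with equality only if the path descends immediately. A winning path that never moves in the porch costs at least $\mathrm{OPT}$.

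Thus every optimal path starts with `DOWN` if $t<\mathrm{OPT}$, and none does if $t>\mathrm{OPT}$. Binary search on $t$ finds $\mathrm{OPT}$ with polynomially many queries, which proves item 2. □
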